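\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Realizability of multivariate Hawkes cumulants\\ under inhibition of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form cumulants of linear Hawkes processes are proved for excitatory networks, but they are also used with negative weights. We determine, up to constant factors, how many of these signed cumulants can be the exact cumulants of a spike train. Consider a linearly stable network with positive mean rates and $C^1$ kernels that decay exponentially together with their derivatives, and multiply its baseline by a large factor $N$. With no smallness condition on the weights, we construct a stationary point process whose joint cumulants agree exactly with the formulas up to order $cN$. Conversely, if any kernel takes a negative value, then no point process agrees with them up to order $CN$. For one neuron with strong exponential self-inhibition, the number of realizable orders is comparable to the ratio of firing rate to synaptic weight when this ratio is large. In that case the obstruction is already present in the cumulants of a single membrane potential.
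\end{abstract}

\noindent{\bf Key words:} Multivariate Hawkes processes; inhibition; joint cumulants; realizability; truncated moment problems; membrane potentials.

\section{Introduction}

Linear Hawkes processes \cite{H} are among the few models of interacting spike trains whose statistics can be computed explicitly. Their cluster representation \cite{HO} leads to tree expansions \cite{JHR} and recursions \cite{P} for cumulants. Privault and Thieullen \cite{PT} obtained a recursion for the joint cumulants of all orders in a network, and used it to describe membrane potentials and their Gram--Charlier expansions.

These results require nonnegative kernels. Under inhibition the linear intensity can become negative, and it is usually replaced by its positive part. Stability and limit theorems are known for this rectified process \cite{BM,CGMT,CCC}, but its moment equations are not closed. The linear formulas are therefore often evaluated at negative weights and compared with simulations, see \cite{PSCR}, \cite[\S1]{O} and \cite[\S3]{PT}. This leaves open whether the resulting numbers are the cumulants of any point process at all.

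This is an instance of the realizability problem for point processes. The closest existence results that we know are those of Ambartzumian and Sukiasian \cite{AS} and of Kuna, Lebowitz and Speer \cite{KLS}. They realize a density $\rho$ and a pair correlation function $g$ when, among other conditions, $\rho\int|g-1|$ is small, and \cite{KLS} also treats third-order correlations. In a Hawkes model $\rho\int|g-1|$ does not depend on the size of the baseline, so this is a condition of weak coupling.

In this paper the coupling is fixed and may be arbitrarily strong, and the baseline is multiplied by a large factor $N$. Under the assumptions of regularity, linear stability and positive rates stated in Section~\ref{s2}, Proposition~\ref{p1} shows that the recursion of \cite{PT} is exact up to order $cN$ for a suitable stationary point process, jointly over all neurons and all times. This process is constructed for the purpose, and we make no claim about the rectified process. The same proposition shows that the linear growth cannot be improved: a single negative value of a kernel excludes every point process at order $CN$. Corollary~\ref{c1} treats networks started from rest, as in \cite{PT}.

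One might expect the number of realizable orders to be the number of inhibitory spikes needed to cancel the baseline. This fails at strong coupling. For one neuron with baseline $\nu$ and kernel $-w\e^{-bt}$, $w\ge b$, Proposition~\ref{p2} shows that it is comparable to $b\nu/w^2$, when this quantity is large, instead of $\nu/w$.

Our construction modifies a signed law on successive time blocks. Moment-preserving modifications on cells go back to Baddeley and Silverman \cite{BS}, and the concatenation of moment-matching transitions is the principle behind the Markov cubature rules of \cite[Theorem~2.7]{FLP}. In those works the process to be imitated is known to exist. Here positivity has to be created on each block and maintained for all time. The converse shows that matching too many cumulants would exclude large bursts of spikes, which is either impossible outright or forces an intensity to live on a lattice. A finite-dimensional analogue is Grigoriev's knapsack bound \cite{G}, in which moments with a non-integer parameter stay positive up to a degree proportional to that parameter.

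Section~\ref{s2} contains the statements and Section~\ref{s3} gives examples. The construction, the converse, and the case of one neuron are proved in Appendices~\ref{aA}, \ref{aB} and \ref{aC}, respectively.

\section{Realizability of signed Hawkes cumulants}\label{s2}

Let $\xi=(\xi_1,\ldots,\xi_m)$ be a point process on $\R\times\{1,\ldots,m\}$, and write $\xi(f)=\sum_i\int f(t,i)\,\xi_i(dt)$. Given real kernels $\gamma=(\gamma_{i,j})$ and a bounded baseline $\mu:\R\to\R^m$, the linear intensity is
\begin{equation}\label{X}
X_i(t)=\mu_i(t)+\sum_{j=1}^m\int_{(-\infty,t)}\gamma_{i,j}(t-s)\,\xi_j(ds).
\end{equation}
It is only a functional of $\xi$, and is not assumed to be its stochastic intensity. Let $\hat\gamma(z)=\int_0^\infty \e^{-zt}\gamma(t)dt$, fix $\nu\in(0,\infty)^m$, and assume the following.
\begin{itemize}
\item[(H1)] $\gamma$ is $C^1$ on $[0,\infty)$, and $\gamma$, $\gamma'$ decay exponentially.
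\item[(H2)] $\det(I-\hat\gamma(z))\neq0$ for $\Re z\ge0$.
\item[(H3)] The vector of rates $r=(I-\hat\gamma(0))^{-1}\nu$ has positive entries.
\end{itemize}
By the Paley--Wiener theorem \cite[Ch.~2, Theorem~4.1]{GLS}, an integrable kernel satisfying (H2) has an integrable resolvent $R=\gamma+\gamma*R$. This applies to $\e^{2at}\gamma(t)$ for small $a>0$. Since $R'=\gamma'+\gamma(0)R+\gamma'*R$, we can fix $a>0$ such that
\begin{equation}\label{decay}
|\gamma(t)|+|\gamma'(t)|+|R(t)|+|R'(t)|\le C\e^{-2at},\qquad t\ge0 .
\end{equation}

Let $\mathcal E_T$ be the space of measurable functions $f(t,i)$ that vanish for $t\ge T$ and have finite norm $\sup \e^{-at}|f(t,i)|$, and let $\mathcal E=\bigcup_T\mathcal E_T$. Spike counts and exponentially filtered membrane potentials are of the form $\xi(f)$ with $f\in\mathcal E$. Set
$$
(\Gamma f)(t,j)=\sum_{i=1}^m\int_0^\infty f(t+y,i)\gamma_{i,j}(y)dy,
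\qquad \mu[f]=\sum_{i=1}^m\int_\R f(t,i)\mu_i(t)dt .
$$
The indices in $\Gamma$ are transposed with respect to \cite{PT}, so as to agree with \eqref{X}. By \eqref{decay}, $I-\Gamma$ is invertible on each $\mathcal E_T$. The recursion of \cite[Proposition~2.1 and Corollary~2.2]{PT} starts from $\kappa_\bullet^{(1)}(f)=(I-\Gamma)^{-1}f$ and reads
\begin{align}
\kappa^{(n)}_\bullet(f_1,\ldots,f_n)&=\sum_{\pi:\,|\pi|\ge2}(I-\Gamma)^{-1}\Gamma\prod_{B\in\pi}\kappa_\bullet^{(|B|)}\big((f_l)_{l\in B}\big),\qquad n\ge2,\nonumber\\
\kappa^{(n)}(f_1,\ldots,f_n)&=\sum_{\pi}\mu\Big[\prod_{B\in\pi}\kappa_\bullet^{(|B|)}\big((f_l)_{l\in B}\big)\Big],\qquad n\ge1,\label{rec}
\end{align}
where $\pi$ ranges over partitions of $\{1,\ldots,n\}$. These expressions make sense for all signs of $\gamma$. By the analytic inverse function theorem, the equations
\begin{equation}\label{K}
u=f+\Gamma(\e^u-1),\qquad K(f)=\mu[\e^u-1]
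\end{equation}
define $u$ and $K(f)$ as analytic functions of small complex $f\in\mathcal E_T$. By the Fa\`a di Bruno formula, $\kappa^{(n)}$ is the $n$-th derivative of $K$ at $0$.

We say that $\xi$ is \emph{$n$-exact} for the baseline $\mu$ if the variables $\xi(f)$, $f\in\mathcal E$, have finite moments of order $n$, and all their joint cumulants of orders $1,\ldots,n$ are given by \eqref{rec}. When $\gamma\ge0$ and $\mu\ge0$, the linear Hawkes process is $n$-exact for every $n$.

\begin{prop}\label{p1}
Assume {\rm (H1)--(H3)}. There are constants $c,C,N_0>0$, depending on $\gamma$ and $\nu$, such that the following holds for the constant baseline $\mu=N\nu$ and all real $N\ge N_0$.
\begin{itemize}
\item[a)] There exists a stationary $\lfloor cN\rfloor$-exact point process.
\item[b)] If some $\gamma_{i,j}$ takes a negative value, then no point process, stationary or not, is $n$-exact with $n\ge CN$.
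\end{itemize}
\end{prop}
\noindent Parts a) and b) are proved in Appendices~\ref{aA} and \ref{aB}.

\begin{corollary}\label{c1}
Assume {\rm (H1)--(H3)} and let $\mu=N\nu\one_{[0,\infty)}$. Then part b) still holds. If the mean rates $\nu+\int_0^tR(s)\nu\,ds$ have positive entries for all $t\ge0$, then for large $N$ there exists a $\lfloor cN\rfloor$-exact point process on $[0,\infty)$.
\end{corollary}
\noindent The proof is given at the end of Appendix~\ref{aA}.

\subsubsection*{Exponential kernels}

For $\gamma(t)=W\e^{-bt}$, condition (H2) says that the eigenvalues of $W$ have real parts less than $b$, which puts no bound on the size of $W$. For one self-inhibiting neuron we can identify the dependence on all parameters.

\begin{prop}\label{p2}
There are absolute constants $c,C>0$ with the following property. Let $m=1$ and $\gamma(t)=-w\e^{-bt}$ with $w\ge b>0$, let the baseline be a constant $\nu$, and assume that the rate $r=b\nu/(b+w)$ satisfies $r\ge Cw$.
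\begin{itemize}
\item[a)] There exists a stationary $\lfloor cr/w\rfloor$-exact point process.
\item[b)] If $n\ge Cr/w$, then the first $n$ cumulants assigned by \eqref{rec} to the membrane potential $V=\int_{(-\infty,0)}\e^{bs}\xi(ds)$ are not those of any real random variable. In particular, no point process is $n$-exact.
\end{itemize}
\end{prop}
\noindent The proof is given in Appendix~\ref{aC}. By part b), the Gram--Charlier coefficients of $V$ up to such an order $n$ do not belong to any probability distribution.

\section{Examples}\label{s3}

\subsubsection*{A network of four neurons}
The numerical example of \cite[\S3]{PT} has $b=50$, $\nu_i=250$ and
$$
W=\begin{pmatrix}10&0&10&0\\0&10&10&-8\\10&10&0&-8\\10&10&10&-10\end{pmatrix}.
$$
The absolute row sums are at most $40<b$, so (H2) holds. From rest, the mean rates solve $r'(t)=b(\nu-r(t))+Wr(t)$ with $r(0)=\nu$. The cube $[160,420]^4$ is invariant, because $50(250-420)+20\cdot420<0$ and $50(250-160)-10\cdot420>0$. Hence Proposition~\ref{p1} and Corollary~\ref{c1} apply, and with baseline $250N$ the number of realizable orders grows linearly in $N$. Our constants are not explicit, so we make no statement about $N=1$.

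\subsubsection*{Balanced input}
Large baselines alone do not ensure realizability if their ratios are allowed to vary. Let $m=3$ and $\gamma_{3,1}(t)=-\gamma_{3,2}(t)=w\e^{-bt}$, with all other kernels zero and constant baselines $\nu_1=\nu_2$ and $\nu_3$. The formulas give $X=X_3(0)$ mean $\nu_3$, variance $\sigma^2=w^2\nu_1/b$ and third cumulant zero. For a $3$-exact process, Lemma~\ref{comp} below yields
$$
0\le\lim_{h\downarrow0}\frac1h\E\big[(X-\nu_3-\sigma)^2\xi_3([0,h))\big]=\E\big[(X-\nu_3-\sigma)^2X\big]=2\sigma^2(\nu_3-\sigma).
$$
Thus the first three orders are already incompatible when $\sigma>\nu_3$.

\subsubsection*{Discontinuous kernels}
If $\gamma=-w\one_{[0,1]}$ and the baseline is an integer multiple of $w$, then the linear intensity moves on the lattice $w\mathbb Z$ and never crosses zero. The linear model is then a true point process; compare the canceling intensity example of \cite{CCC}. The regularity in (H1) excludes this mechanism in the last step of Appendix~\ref{aB}.

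\section*{Conclusion}
Under (H1)--(H3) and for large $N$, there are two possibilities. If all kernels are nonnegative, the closed-form cumulants are realizable at every order. Otherwise the largest realizable order lies between two constant multiples of $N$, whatever the strength of inhibition. We do not know whether its ratio to $N$ converges.

\appendix

\section{Construction of exact processes}\label{aA}

In this appendix $\mu$ vanishes on $(-\infty,0)$. Fix $h\in(0,1]$ with $mh\bar\gamma\le1/10$, where $\bar\gamma=\sup_{i,j,t}|\gamma_{i,j}(t)|$. Given a finite configuration $\omega$ on $[0,s)$, define a signed measure on configurations $\eta$ in the block $B=[s,s+h)$ by
$$
Q_\omega(d\eta)=\prod_{(t,i)\in\eta}X_i(t;\omega\cup\eta)\,\exp\Big(-\sum_i\int_BX_i(t;\omega\cup\eta)dt\Big)d\eta .
$$
Here $d\eta$ stands for summation over the number $p=|\eta|$ of spikes and over their labels, and integration over their times $t_1<\cdots<t_p$.

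A \emph{polynomial of degree at most $n$} is a linear combination of products of at most $n$ factors $\eta(f)$ with $f$ bounded. We write $P\equiv_nQ$ when $P$ and $Q$ give the same integral to all such polynomials.

\begin{lemma}\label{glue}
The measure $Q_\omega$ has total mass one, and $|Q_\omega|(|\eta|=p)$ decays geometrically in $p$. Let $\xi$ be a point process on $[0,\infty)$ with a bounded number of spikes in each block $[kh,(k+1)h)$. If its conditional law $P_\omega$ on each block, given the past $\omega$, satisfies $P_\omega\equiv_nQ_\omega$, then $\xi$ is $n$-exact.
\end{lemma}
\begin{proof}
For a complex function $v(t,i)$ with $|v|\le2$, define $Q^v$ like $Q_\omega$, with $vX$ in place of $X$. Let $T_p$ be the integral that defines $Q^v(|\eta|=p)$, with the integral in the exponent stopped at $t_p$, and let $T_0=1$. Integration over the last spike gives $T_{p+1}=T_p-Q^v(|\eta|=p)$. Both $|T_p|$ and $|Q^v|(|\eta|=p)$ are at most
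$$
\frac{(mh)^p}{p!}(C_\omega+2\bar\gamma p)^p\,\e^{mh(C_\omega+2\bar\gamma p)},
$$
which decays geometrically because $\e^{6/5}/5<1$. Hence $Q^v$ has total mass one.

Let $f\in\mathcal E$, let $u$ solve \eqref{K} for $\theta f$ with $\theta$ small and complex, and put
$$
Z_s(\omega)=\exp\Big(\theta\omega(f)+\sum_i\int_s^\infty(\e^{u(t,i)}-1)X_i(t;\omega)dt\Big).
$$
By \eqref{K}, the exponent of $Z_{s+h}(\omega\cup\eta)$ exceeds that of $Z_s(\omega)$ by
$$
\eta(u)-\sum_i\int_B(\e^{u(t,i)}-1)X_i(t;\omega\cup\eta)dt .
$$
Therefore $Z_{s+h}(\omega\cup\eta)Q_\omega(d\eta)=Z_s(\omega)Q^{\e^u}(d\eta)$, and $\int Z_{s+h}dQ_\omega=Z_s(\omega)$. The bound above is uniform in $\theta$, so this identity holds for each Taylor coefficient.

The coefficient of $\theta^p$ in $Z_{s+h}(\omega\cup\eta)$ is a polynomial of degree at most $p$ in $\eta$. For $p\le n$, the expectation of the coefficient of $\theta^p$ in $Z_{kh}(\xi|_{[0,kh)})$ is therefore independent of $k$. Since $Z_0=\e^{K(\theta f)}$ and $Z_{kh}=\e^{\theta\xi(f)}$ for large $k$, the first $n$ cumulants of $\xi(f)$ are given by \eqref{rec}. Joint cumulants follow by polarization.
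\end{proof}

The next lemma replaces $Q_\omega$ by a probability measure under which atypical spike counts never occur.

\begin{lemma}\label{block}
Let $A\ge1$ and $\delta\in(0,1)$. There are $\rho,c,\Lambda_0>0$, depending only on $m,A,\delta$, with the following property. Suppose that $\Lambda\ge\Lambda_0$, $\lambda\in[\Lambda,A\Lambda]^m$, and
\begin{equation}\label{near}
|hX_i(t;\omega\cup\eta)-\lambda_i|\le\rho(\Lambda+|\eta|)\qquad\text{for all $i$, $\eta$ and $t\in B$.}
\end{equation}
Then for $n\le c\Lambda$ there is a probability measure $P\equiv_nQ_\omega$, measurable in $(\omega,\lambda)$, under which $|\eta_i(B)-\lambda_i|\le\delta\Lambda$ for all $i$.
\end{lemma}
\begin{proof}
For $l\in\mathbb N^m$, let $U_l$ be the law of independent uniform spikes in $B$, of which $l_i$ have label $i$. Write $Q_\omega=\sum_lQ_l(\eta)U_l(d\eta)$, and set
$$
\pi_l=\prod_i\e^{-\lambda_i}\frac{\lambda_i^{l_i}}{l_i!},\qquad G=\Big\{l:\max_i|l_i-\lambda_i|\le\delta\Lambda\Big\},\qquad \varepsilon=\frac{\delta^2}{4A}.
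$$
For small $\rho$, \eqref{near} gives
\begin{equation}\label{Ql}
|Q_l|\le\pi_l\Big(1+\rho+\frac{\rho|l|}{\Lambda}\Big)^{|l|}\e^{m\rho(\Lambda+|l|)}\ \text{ for all }l,\qquad Q_l\ge\pi_l\e^{-C\rho\Lambda}\ \text{ for }l\in G .
\end{equation}

\emph{Step 1: the atypical part is small.} We claim that for all small enough $\rho,z>0$ and all large $\Lambda$,
\begin{equation}\label{bad}
\sum_{l\notin G}(1+z)^{|l|}\sup|Q_l|\le\e^{-\varepsilon\Lambda}.
\end{equation}
Since $\sum_{|l|=p}\pi_l\le(\e mA\Lambda/p)^p$, the terms with $|l|=p>D\Lambda$, where $D\ge1$, add up to at most $\big(2\e^{1+2m\rho}mA(2/D+\rho)\big)^p$. This is at most $\e^{-p}$ for a large fixed $D$ and small $\rho$. The terms with $|l|\le D\Lambda$ add up to at most $\e^{C(\rho+z)\Lambda}\sum_{l\notin G}\pi_l$. By Bernstein's inequality for Poisson variables, $\sum_{l\notin G}\pi_l\le2m\e^{-\delta^2\Lambda/(3A)}$. This proves \eqref{bad}.

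\emph{Step 2: moving the atypical part.} Let $*$ denote convolution with respect to superposition of configurations. Its unit is the point mass $[\emptyset]$ at the empty configuration, and it respects $\equiv_n$. Convolution with a measure of mass zero lowers the degree of a polynomial, so any product containing $n+1$ factors of mass zero is $\equiv_n0$. The norm
$$
\|\chi\|=\inf\Big\{\sum_la_l:\ |\chi|\le\sum_la_lU_l\Big\}
$$
is submultiplicative, because $U_l*U_{l'}=U_{l+l'}$.

The point mass at $\eta$ is the convolution of the factors $[\emptyset]+([\{x\}]-[\emptyset])$, $x\in\eta$. Expand this product, keep the terms with at most $n$ differences, and integrate against $Q^{\rm bad}=\sum_{l\notin G}Q_lU_l$. We obtain a measure $\chi_1\equiv_nQ^{\rm bad}$, carried by $\{|\eta|\le n\}$, with
$$
\|\chi_1\|\le\sum_{l\notin G}\sup|Q_l|\sum_{p\le n}2^p\binom{|l|}p\le(2/z)^n\e^{-\varepsilon\Lambda}.
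$$
Let $k_i=\lfloor\lambda_i\rfloor$ and $E_i=U_{e_i}-[\emptyset]$, so that $U_k$ is the convolution of the powers $([\emptyset]+E_i)^{*k_i}$. Let $\chi_2$ be the Taylor polynomial of total degree $n$ of $\prod_i(1+y_i)^{-k_i}$, evaluated at $y_i=E_i$. Then $\chi_2$ is carried by $\{|\eta|\le n\}$, and
$$
U_k*\chi_2\equiv_n[\emptyset],\qquad\|\chi_2\|\le(2/z)^n(1-z)^{-mA\Lambda}.
$$
Consequently $\chi=U_k*\chi_2*\chi_1$ satisfies $\chi\equiv_nQ^{\rm bad}$, and it is carried by the counts $l=k+l'$ with $l'\in\mathbb N^m$, $|l'|\le2n$. Choose first $z$ and then $c$ small. For large $\Lambda$ these counts lie in $G$, and $\|\chi\|\le\e^{-\varepsilon\Lambda/2}$.

\emph{Step 3: positivity.} For these counts, Stirling's formula gives $\pi_l\ge4^{-n}\pi_k\ge4^{-n}(C\Lambda)^{-m/2}$. By \eqref{Ql} we get $Q_l\ge\e^{-\varepsilon\Lambda/4}$ if $c,\rho$ are small and $\Lambda$ is large. Hence $P=\sum_{l\in G}Q_lU_l+\chi$ is nonnegative. It satisfies $P\equiv_nQ_\omega$, so it has mass one, and it is measurable by construction.
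\end{proof}

\begin{lemma}\label{stat}
Suppose that $\mu(t)\to\mu_\infty$ as $t\to\infty$, and that some process is $n$-exact for $\mu$, with $n\ge2$. Then some stationary process is $(n-1)$-exact for the constant baseline $\mu_\infty$.
\end{lemma}
\begin{proof}
The process seen from time $t$ is $n$-exact for $\mu(t+\cdot)$. The integrands in \eqref{rec} belong to $\mathcal E$, so its moments of order at most $n$ are bounded in $t$ and converge to those prescribed for $\mu_\infty$. The averages of its laws over $t\in[0,T]$ are thus tight, and any limit point as $T\to\infty$ is stationary. By uniform integrability, the limit has the required moments up to order $n-1$ for continuous $f$ with compact support. Dominated convergence on both sides extends this to $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}-a) and Corollary~\ref{c1}]
Let $\mu(t)=N\nu(t)$ for $t\ge0$, where $\nu(\cdot)$ is bounded and Lipschitz, and suppose that $r(\cdot)=\nu(\cdot)+R*\nu(\cdot)$ has all its entries in $[r_-,r_+]\subset(0,\infty)$. With $M(dt)=\xi(dt)-X(t)dt$, equation \eqref{X} reads $X=\mu+\gamma*X+\gamma*M$. For every configuration we thus have
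\begin{equation}\label{res}
X(t)=Nr(t)+\int_{[0,t)}R(t-s)M(ds).
\end{equation}
Put $\Lambda=hNr_-/2$, $A=4r_+/r_-$, $B_k=[kh,(k+1)h)$ and $x_k=X(kh)$. We construct $\xi$ block by block in such a way that
\begin{equation}\label{ind}
x_k\in[Nr_-/2,\,2Nr_+]^m,\qquad\max_i|\xi_i(B_k)-hx_{k,i}|\le\delta\Lambda .
\end{equation}
The first condition holds for $k=0$. Below, $C$ does not depend on $\delta,h,N,k$.

Assume both conditions for all indices less than $k$, and the first one for $k$. Each earlier block contains at most $ChN$ spikes. By \eqref{decay}, for $p\le k$ and $t\in B_p$ we have
$$
|X(t)-x_p|\le C(hN+|\eta|),
$$
where $\eta$ is the configuration in $B_p$. Hence \eqref{near} holds on $B_k$ with $\lambda=hx_k$, provided that $Ch\le\rho$. Draw the spikes in $B_k$ from the law given by Lemma~\ref{block}, with $n=\lfloor c\Lambda\rfloor$. The second condition in \eqref{ind} then holds for $k$.

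On each $B_p$, $p\le k$, the measure $M$ has total variation at most $ChN$, and $|M(B_p)|\le C(\delta+h)hN$. In \eqref{res}, replace $R$ on each block by its value at an endpoint, and bound the error using $R'$. This gives
$$
|x_{k+1}-Nr((k+1)h)|\le C(\delta+h)hN\sum_{p\ge0}\e^{-2aph}\le C(\delta+h)N .
$$
Choose $\delta$ small, then $\rho$ from Lemma~\ref{block}, then $h$ small, and finally $N$ large. The right side is at most $Nr_-/2$, which closes the induction. By Lemma~\ref{glue}, $\xi$ is $\lfloor c\Lambda\rfloor$-exact.

The choice $\nu(t)=\nu$ proves the existence statement of Corollary~\ref{c1}, since then $r(t)$ is positive, continuous and converges to $r$. The choice $\nu(t)=\nu+\int_t^\infty\gamma(s)r\,ds$ gives $r(t)=r$, and Lemma~\ref{stat} yields Proposition~\ref{p1}-a). The nonexistence statement of Corollary~\ref{c1} follows from Lemma~\ref{stat} and Proposition~\ref{p1}-b), which is proved next.
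\end{proof}

\section{Nonexistence beyond linear order}\label{aB}

In this appendix $\xi$ is $n$-exact for the constant baseline $\mu=N\nu$, with $n\ge2$, and $M_l(dt)=\xi_l(dt)-X_l(t)dt$. A \emph{polynomial in the past of $t$} is a polynomial in finitely many variables $\xi(f)$ with $f\in\mathcal E_t$. Since $\mu[(I-\Gamma)^{-1}f]=N\sum_lr_l\int f(t,l)dt$, we get from \eqref{rec}
\begin{equation}\label{var}
\E\xi(f)=N\sum_lr_l\int f(t,l)dt,\qquad\operatorname{Var}\xi(f)=N\sum_lr_l\int\big((I-\Gamma)^{-1}f\big)^2(t,l)dt .
\end{equation}
The number $S$ of spikes in an interval of length $h$ therefore satisfies $\E[S(S-1)]=O(h^2)$. Hence, almost surely, no two spikes are simultaneous.

\begin{lemma}\label{comp}
We have $\E\int_{[t,t')}F_sM_l(ds)=0$ whenever $F_s$ is a polynomial of degree at most $n-1$ in the past of $t$ and in the counts $\xi_1([t,s)),\ldots,\xi_m([t,s))$, with coefficients continuous in $s\in[t,t']$.
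\end{lemma}
\begin{proof}
Let $v$ be the indicator of $[t,t')\times\{l\}$, so that $M_l([t,t'))=\xi(v-\Gamma v)-\mu[v]$. If $u$ solves \eqref{K} for a small $f\in\mathcal E_t$, then $uv=0$, and $u+\theta v$ solves \eqref{K} for $f+\theta v-(\e^\theta-1)\Gamma v$. The value of $K$ at this function is $K(f)+(\e^\theta-1)\mu[v]$. The derivative of $K$ at $f$ in the direction $v-\Gamma v$ is thus $\mu[v]$, whatever $f$.

It follows that $M_l([t,t'))$ is centered, and that its joint cumulants with at most $n-1$ variables $\xi(f)$, $f\in\mathcal E_t$, vanish. This proves the lemma when $F_s$ is a fixed polynomial in the past of $t$. The general case follows from left Riemann sums and dominated convergence.
\end{proof}

Fix $i,j$ such that $\gamma_{i,j}<0$ on an interval $[\tau_0,\tau]$ with $0<\tau_0<\tau$. Set
$$
g=\gamma_{j,j}(0),\qquad X=X_j(0),\qquad Y=\sum_l\int_{(-\infty,0)}\e^{as}\xi_l(ds),\qquad S_t=\sum_l\xi_l([0,t)).
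$$
Fix $C_0\ge1$ such that $\sum_l\nu_l\le C_0$ and $\sum_l|\gamma_{l,l'}(t)|\le C_0\e^{-at}$ for all $l'$ and $t$. Then
\begin{equation}\label{dom}
\sum_l|X_l(t)|\le C_0(N+Y+S_t),\qquad t\ge0 .
\end{equation}
For $k\ge0$ and small $h>0$, define
$$
H_k=\frac1{k!}\prod_{p=0}^{k-1}(X+pg),\qquad \E_h[F]=h^{-k}\,\E\Big[\binom{\xi_j([0,h))}{k}F\Big].
$$
Thus $\E_h$ is integration against a positive finite measure, under which neuron $j$ fires at least $k$ times in $[0,h)$.

\begin{lemma}\label{burst}
Let $F$ be a polynomial of degree $p$ in the past of $0$, and let $\Psi$ be a real polynomial of degree $q$. If $p+q+k\le n$, then $\E_h[F\Psi(S_h)]\to\Psi(k)\E[FH_k]$ as $h\to0$.
\end{lemma}
\begin{proof}
In this proof, constants may depend on everything except $h$ and $t$. First,
\begin{equation}\label{Oh}
\E\Big[(1+Y)^{p'}\binom{S_h}{l}\Big]=O(h^l)\qquad\text{if }p'+l\le n .
\end{equation}
Indeed, $\binom{S_h}l=\int_{[0,h)}\binom{S_t}{l-1}dS_t$. Apply Lemma~\ref{comp}, \eqref{dom}, the identity $S\binom S{l-1}=(l-1)\binom S{l-1}+l\binom Sl$, and induction on $l$. The term containing $\binom{S_t}l$ is absorbed by the left side when $h$ is small.

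Next, for $k\ge1$, Lemma~\ref{comp} gives
$$
\E\Big[F\binom{\xi_j([0,h))}k\Big]=\int_0^h\E\Big[F\binom{\xi_j([0,t))}{k-1}X_j(t)\Big]dt .
$$
When $\xi_j([0,t))\ge k-1$ we have $|X_j(t)-X-(k-1)g|\le C(S_t-k+1)+Ct(1+Y)$. By \eqref{Oh}, replacing $X_j(t)$ by $X+(k-1)g$ changes the integral by $O(h^{k+1})$. Induction on $k$, applied to $F\cdot(X+(k-1)g)$, proves the lemma for $\Psi=1$. Finally, $\binom Sk|\Psi(S)-\Psi(k)|\le C\sum_{l=k+1}^{k+q}\binom Sl$ for integers $S\ge0$, and \eqref{Oh} applies again.
\end{proof}

From now on $n\ge N$ and $N$ is large, and constants do not depend on $N,n,k,h$. Since $K$ is proportional to $N$, Cauchy's estimates give
\begin{equation}\label{mom}
\E Y^n\le n!\,C^n\e^N,\qquad|\E H_k|\le C^k\e^N,\quad k\le n .
\end{equation}
For the second bound we use $\sum_kH_kz^k=(1-gz)^{-X/g}$, which is read as $\e^{zX}$ if $g=0$. For $t\ge h$ put $Y_t=Y+S_t-k$. Under $\E_h$ this variable is nonnegative, and it accounts for all spikes except $k$ spikes of the burst. We now extend Lemma~\ref{comp} to exponential weights.

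\begin{lemma}\label{expo}
For every $A'>0$ there is $c>0$ such that the following holds for large $N$, $k\le cn$, and all sufficiently small $h$. If $h\le t_1<t_2\le\tau$, and $\alpha$, $s$ are continuous functions on $[t_1,t_2]$ with values in $[0,1]$ and $[0,A']$, then for every $l$,
\begin{equation}\label{appr}
\Big|\E_h\int_{[t_1,t_2)}\alpha(t)\e^{-s(t)Y_t}M_l(dt)\Big|\le\e^{-cn}.
\end{equation}
Moreover, $\big|\E_h[\e^{-A'Y_h}]-\E[\e^{-A'Y}H_k]\big|\le\e^{-cn}$.
\end{lemma}
\begin{proof}
Let $d=\lfloor n/4\rfloor$, $k\le d$, $p\le d+1$, and $\Theta_t=n+Y+S_t$. We have $(\Theta_t+1)^p-\Theta_t^p\le\e p\Theta_t^{p-1}$. Lemma~\ref{comp}, \eqref{dom} and Gronwall's lemma give $\E_h\Theta_\tau^p\le\e^{Cp}\E_h\Theta_h^p$. Also $|H_k|\le(C(n+Y))^k/k!$, and $\|Y\|_{L^n}\le Cn$ by \eqref{mom}. By Lemma~\ref{burst} there is thus a constant $L$ such that, for small $h$,
\begin{equation}\label{Th}
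\E_h\Theta_\tau^p+\E\big[|H_k|(n+Y)^p\big]\le3(Ln)^{p+k}/k! .
\end{equation}

For $s\in[0,A']$, let $P_s$ be the Chebyshev series of $\e^{-sy}$ on $[0,8Ln]$, truncated at degree $d$. If a function is analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\e^\sigma$, the error of this truncation is at most $2B\e^{-d\sigma}/(\e^\sigma-1)$, see \cite[Theorem~8.2]{T}. For $\sigma\le1$ we may take $B=\exp(4A'Ln\sigma^2)$. With a small fixed $\sigma$, the error on $[0,8Ln]$ is then at most $\e^{-\varepsilon n}$, where $\varepsilon=\varepsilon(A')>0$. For $y>8Ln$, the extremal property of Chebyshev polynomials gives $|P_s(y)|\le2(y/(2Ln))^d$. Hence
$$
|P_s(y)-\e^{-sy}|\le\phi(y):=\e^{-\varepsilon n}+3\big(y/(2Ln)\big)^d,\qquad y\ge0 .
$$
If $\e^{-s(t)Y_t}$ is replaced by $P_{s(t)}(Y_t)$, the left side of \eqref{appr} vanishes by Lemma~\ref{comp}. The total variation of $M_l$ on $[h,\tau)$ is at most $C\Theta_\tau$, so by \eqref{Th} the replacement costs at most
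$$
C\,\E_h[\phi(\Theta_\tau)\Theta_\tau]\le C(\e^{-\varepsilon n}+2^{-d})(Ln)^{k+1}/k! .
$$
For $k\le cn$ we have $(Ln)^k/k!\le(\e L/c)^{cn}$, so \eqref{appr} holds if $c$ is small. The last statement follows in the same way from \eqref{Th} and from $\E_h[P_{A'}(Y_h)]\to\E[P_{A'}(Y)H_k]$.
\end{proof}

The next lemma is where the negative value of $\gamma_{i,j}$ enters. A large burst that is accompanied by few other spikes would make $X_i$ negative, so such bursts must be very rare.

\begin{lemma}\label{coef}
There are $\beta,C_1>0$ with the following property. Let $A>0$, $A'=A+C_0\tau$ and $q_k=\E[\e^{-A'Y}H_k]$. For some $c=c(A)>0$ and all large $N$,
\begin{equation}\label{qk}
|q_k|\le\e^{C_1(N+k)+AN}\big(\e^{-A\beta k}+\e^{-cn}\big),\qquad0\le k\le cn .
\end{equation}
\end{lemma}
\begin{proof}
Let $J=[\tau_0,\tau)$. Choose $\beta>0$ such that $\gamma_{i,j}(t-t')\le-C_0\beta$ for $t\in J$, $t'\in[0,h)$ and small $h$. Under $\E_h$ we then have
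$$
X_i(t)\le C_0(N+Y_t-\beta k),\qquad t\in J .
$$
Set $\psi(s)=\E_h\int_J\e^{-sY_t}dt$. Since $\xi_i$ is a positive measure, \eqref{appr} gives $\E_h\int_J\e^{-sY_t}X_i(t)dt\ge-\e^{-cn}$. Hence $\psi'(s)+(\beta k-N)\psi(s)\le\e^{-cn}$ on $[0,A]$. We integrate this inequality and use $Y_t\le Y_\tau$ to get
\begin{equation}\label{e1}
|J|\,\E_h\e^{-AY_\tau}\le\psi(A)\le\e^{AN}\big(|J|\,\e^{-A\beta k}\,\E_h[1]+A\e^{-cn}\big).
\end{equation}

To pass from time $\tau$ back to time $h$, let $s(t)=A+C_0(\tau-t)$ and
$$
\Xi_t=\exp\big(-C_0(N+k)(\tau-t)-s(t)Y_t\big).
$$
Between spikes, $\Xi_t'=C_0(N+Y+S_t)\Xi_t\ge\sum_l|X_l(t)|\,\Xi_t$. At a spike, $\Xi$ decreases by $(1-\e^{-s(t)})\Xi_t$. By \eqref{appr}, $\E_h\Xi_\tau\ge\E_h\Xi_h-m\e^{-cn}$, and so
\begin{equation}\label{e2}
0\le\E_h\e^{-A'Y_h}\le\e^{C_0\tau(N+k)}\big(\E_h\e^{-AY_\tau}+m\e^{-cn}\big).
\end{equation}
Finally, $\E_h[1]\to\E H_k$, which is bounded in \eqref{mom}. Combining \eqref{e1}, \eqref{e2} and the last statement of Lemma~\ref{expo}, and decreasing $c$, we obtain \eqref{qk}.
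\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}-b)]
It suffices to show that $n\le CN$.

\emph{Case $g=0$.} Here $H_k=X^k/k!$. By \eqref{var} and Chebyshev's inequality there is $C_2$ such that $X\ge Nr_j/2$ and $Y\le C_2N$ with probability at least $1/2$. Let $D=(C_2+2)/\beta$, and let $k\in[DN,2DN]$ be even. Then
$$
q_k\ge\tfrac12\e^{-A'C_2N}\big(r_j/(4D)\big)^k\ge\e^{-AC_2N-C_3N},
$$
while the first term on the right of \eqref{qk} is at most $\e^{-A(C_2+1)N+C_3N}$, for a constant $C_3$ independent of $A$. Take $A=2C_3+1$. Then either $k>cn$, or the second term in \eqref{qk} is at least $q_k/2$. Both alternatives give $n\le CN$.

\emph{Case $g\ne0$.} Fix $A\ge C_0/|g|$ such that $4\e^{C_1-A\beta}/|g|\le1/2$. Let $k_0=\lfloor c'n\rfloor$, where $c'\in(0,c]$ is so small that $(k_0+1)(1+4\e^{C_1}/|g|)^{k_0}\le\e^{cn}$. On the strip $|\Re\theta|<1$, consider
$$
\Phi(\theta)=\E\big[\e^{-A'Y+\theta X/g}\big]-\sum_{k=0}^{k_0}q_k\Big(\frac{1-\e^{-\theta}}g\Big)^k .
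$$
By \eqref{dom} and \eqref{qk}, $\Phi$ is analytic and bounded by $\e^{CN}$. The generating function of the $H_k$ shows that $\Phi$ vanishes at $0$ to order at least $k_0+1$. Map the strip conformally onto the unit disc, fixing $0$. The Schwarz lemma gives $|\Phi(2\pi\ii)|\le\e^{CN}\vartheta^{k_0}$ with an absolute constant $\vartheta<1$. At $\theta=2\pi\ii$ the sum reduces to $q_0$, so
\begin{equation}\label{lat}
\E\big[\e^{-A'Y}\big(1-\cos(2\pi X/g)\big)\big]\le\e^{CN}\vartheta^{k_0}.
\end{equation}
The formulas \eqref{rec} are translation invariant. Hence \eqref{lat} also holds when $X$ and $Y$ are computed at time $\delta=N^{-2}$ instead of $0$.

It remains to show that $X_j(0)$ and $X_j(\delta)$ cannot both be very close to $g\mathbb Z$. Let $\zeta=\xi(f_\delta)$, where
$$
f_\delta(s,l)=\delta^{-1}\big(\gamma_{j,l}(\delta-s)-\gamma_{j,l}(-s)\big)\one_{\{s<0\}} .
$$
These functions are bounded in $\mathcal E_0$, so $|\zeta|\le CY$ and the first four cumulants of $\zeta$ are $O(N)$. They converge pointwise to $\gamma'_{j,l}(-s)\one_{\{s<0\}}$, which is not identically zero because $\gamma_{j,j}(0)\neq0$ and $\gamma_{j,j}(\infty)=0$. By \eqref{var}, $\operatorname{Var}\zeta/N$ has a positive limit. Thus $\E\zeta^4\le C(\E\zeta^2)^2$, and by the Paley--Zygmund inequality $\mathbb P(|\zeta|\ge1)$ is bounded away from zero.

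By Markov's inequality, the event $\{|\zeta|\ge1,\ Y\le CN,\ S_\delta=0\}$ also has probability bounded away from zero, for a large constant $C$. On this event $X_j(\delta)-X_j(0)=\delta\zeta$ has modulus between $N^{-2}$ and $C/N$. One of $X_j(0)$ and $X_j(\delta)$ is then at distance at least $N^{-2}/2$ from $g\mathbb Z$. The sum of the left sides of \eqref{lat} at times $0$ and $\delta$ is therefore at least $\e^{-CN}$. This gives $k_0\le CN$, and hence $n\le CN$.
\end{proof}

\section{Strong self-inhibition}\label{aC}

We rescale time so that $w=1$ and $0<b\le1$, and we put $\alpha=b\nu=(1+b)r\in[r,2r]$. We may assume that $r\ge1$.

\begin{proof}[Proof of Proposition~\ref{p2}-a)]
Take $\mu(t)=\nu+(r-\nu)\e^{-bt}$ for $t\ge0$. Then $X(0)=r$, $dX=b(\nu-X)dt-d\xi$, and $X\le\nu$. Suppose that $x=X(kh)\ge r/4$. On the next block,
$$
|X(t)-x|\le\alpha h+|\eta|\le8hx+|\eta| .
$$
Hence Lemma~\ref{block} applies with $m=A=1$, $\delta=1/2$ and $\lambda=\Lambda=hx$, if $h\le1/10$ is a small absolute constant and $r$ is large. We use it with $n=\lfloor chr/4\rfloor$. The block receives at most $3hx/2$ spikes, so
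$$
X((k+1)h)\ge\Big(1-bh-\frac{3h}2\Big)x+\frac{\alpha h}2\ge\frac r4+hr\Big(\frac{1+b}2-\frac{b+3/2}4\Big)\ge\frac r4 .
$$
The construction therefore continues for all time, and Lemmas~\ref{glue} and \ref{stat} conclude the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}-b)]
Let $G$ be the moment generating function that the formulas assign to $\nu-V$. Solve \eqref{K} with $f(s)=-\theta\e^{bs}\one_{\{s<0\}}$. The function $p(t)=-u(-t)$, $t>0$, satisfies
$$
p'=-D(p),\qquad p(0+)=\theta,\qquad p(\infty)=0,\qquad\text{where } D(p)=bp+1-\e^{-p}.
$$
Since $\e^{-p}-1=p'+bp$, we get for small $\theta$
$$
\log G(\theta)=\nu\theta+\nu\int_0^\infty(\e^{-p(t)}-1)dt=\alpha\int_0^\infty p(t)dt=\alpha\int_0^\theta\frac{p\,dp}{D(p)},
$$
that is,
\begin{equation}\label{ode}
D(\theta)G'(\theta)=\alpha\theta G(\theta).
\end{equation}
Suppose that a real random variable $Z$ has moments $\E Z^k=G^{(k)}(0)$ for $k\le n$, where we may take $n$ even. We must show that $n\le C\alpha$.

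\emph{Step 1: positivity bounds the moments.} Differentiating \eqref{ode} $k$ times at $0$ gives $\E P_k(Z)=0$ for $1\le k\le n$, where
$$
P_k(x)=bkx^k+x\big(x^k-(x-1)^k\big)-\alpha kx^{k-1}
$$
has degree $k$. Let $k\ge2$ be even, and let $x_0=4\alpha+2\sqrt{\alpha k}$. For $x\le0$ we have $P_k(x)\ge kx^k$. For $0\le x\le x_0$ we have $P_k(x)\ge-1-\alpha kx_0^{k-1}$. For $x\ge x_0$, the inequalities $1-(1-1/x)^k\ge k/(x+k)$ and $x^2\ge2\alpha(x+k)$ give
$$
P_k(x)\ge kx^k\Big(\frac x{x+k}-\frac\alpha x\Big)\ge\frac{kx}{2(x+k)}\,x^k\ge\frac{x^k}2 .
$$
Hence $x^k\le2P_k(x)+(2x_0)^k$ on $\R$, and $\E Z^k\le(2x_0)^k$. By H\"older's inequality, $\E|Z|^k\le\big(C(\alpha+\sqrt{\alpha k})\big)^k$ for all $k\le n$.

Let $G_n$ be the Taylor polynomial of $G$ of degree $n$. Using $k^k\le\e^kk!$ and $\sum_ky^k/\sqrt{k!}\le\sqrt2\,\e^{y^2}$, we find that $|G_n|$ and $|G_n'|$ are at most $\e^{C_\varrho\alpha}$ on $|\theta|\le2\varrho$, for every fixed $\varrho$. The entire function
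$$
\Delta(\theta)=\frac{D(\theta)}\theta G_n'(\theta)-\alpha G_n(\theta)
$$
vanishes to order at least $n$ at $0$, by \eqref{ode}. By the Schwarz lemma, $|\Delta|\le2^{-n}\e^{C_\varrho\alpha}$ on $|\theta|\le\varrho$, uniformly in $b\le1$.

\emph{Step 2: monodromy.} For each $b\in[0,1]$, the only real zero of $D$ is $0$. The function $D$ has order one and is not a polynomial times an exponential, so by Hadamard's theorem it has a non-real zero $p_0$. There $D'(p_0)=1+b+bp_0\ne0$. Take a loop based at $0$ that avoids the nonzero zeros of $D$, winds once around $p_0$, and does not wind around the others. Along this loop,
$$
J:=\oint\frac{\theta\,d\theta}{D(\theta)}=\frac{2\pi\ii\,p_0}{1+b+bp_0},\qquad\Re J=-\frac{2\pi(1+b)\Im p_0}{|1+b+bp_0|^2}\ne0 .
$$
The same loop serves for nearby values of $b$. By compactness, finitely many loops suffice for $b\in[0,1]$, with $|\theta/D(\theta)|$ bounded on them and $|\Re J|\ge c>0$.

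Integrate the equation $G_n'-\alpha(\theta/D)G_n=(\theta/D)\Delta$ along the loop, with the integrating factor $\exp(-\alpha\int\theta\,d\theta/D)$. The polynomial $G_n$ takes the value $1$ at both ends, so
$$
1-\e^{-c}\le|\e^{-\alpha J}-1|\le2^{-n}\e^{C\alpha}.
$$
Therefore $n\le C\alpha$ with an absolute constant $C$.
\end{proof}

\end{document}
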